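# A Short Proof of the Tunneling Theorem for Ellipse Fitting with Center on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract** The Tunneling Theorem of Waibel, Matthes and Gröll tests whether a locally optimal algebraic ellipse fit with center on a given line is globally optimal. We give a short, self-contained proof under the original assumption of at least four distinct data points that do not lie on one line or on two parallel lines. At every positive level, the characteristic polynomial of the problem has the same sign as the cost minus that level. The theorem can therefore be read off from a polynomial of degree at most four. The proof also shows that the tunneling interval consists of exactly the centers with lower cost, and it covers data for which the original coercivity lemma fails. An example with four points shows that the separately claimed bound of two local minimizers is false.

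**Keywords** Ellipse fitting · Tunneling · Characteristic polynomial · Local minima

## 1 Introduction

A point on a rotating object traces an ellipse in a camera image, and a line containing the center of this ellipse is often known in advance. Waibel, Matthes and Gröll [8] built this knowledge into a least squares fit. After the shape and size of the ellipse are eliminated, a cost $Q(\gamma)$ remains that depends only on the position $\gamma$ of the center along the line. This cost need not be convex. The main result of [8], the Tunneling Theorem, lets a local search either certify its result or continue in a better interval.

**Task:** Given a local minimizer of $Q$, use the real roots of the characteristic polynomial at its cost level to decide whether it is global and to locate centers of lower cost.

Our proof rests on three facts about this polynomial:

- it is negative exactly where the cost is below the level;
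- it has degree at most four, with a non-negative coefficient of $\gamma^4$;
- it is not the zero polynomial.

### 1.1 Related Work

The normalization $4ac-b^2=1$ and the resulting generalized eigenvalue problem are due to Fitzgibbon et al. [4], who determine the signs of the eigenvalues by an inertia argument. Chernov and Lesort [3] give a similar analysis for circles. Keskin et al. [5] apply the approach of [8] to magnetic resonance imaging, where the orientation of the ellipse is also fixed.

The name tunneling goes back to Levy and Montalvo [6]. Computing level sets of an eigenvalue function from a second eigenvalue problem is the principle of the method of Boyd and Balakrishnan [2], which Mitchell [7] combines with local optimization.

The only earlier proof of the Tunneling Theorem that we know is the one in [8]. It obtains a double root by differentiating an eigenvalue, argues that $Q$ is coercive, and then examines the possible shapes of the graph of $Q$ in nested cases. We keep the formulation of [8] and the observation behind its degree bound, which we prove again. The other three steps are replaced by one factorization. That factorization comes from splitting off an extremal eigenvector, as in the usual proof of the spectral theorem. The simplification lies in using the sign of the polynomial as well as its zeros.

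Our example with three local minimizers was suggested by the generalized trust-region problem, which can have two local non-global minimizers, as shown by Wang et al. [9].

### 1.2 Paper Outline

Sections 2.1 and 2.2 set up the problem. Section 2.3 proves the factorization and, for completeness, the reduction to one variable. Section 2.4 proves the Tunneling Theorem and then turns to the number of local minima. Section 3 compares the argument with the original one. The complete proof of the Tunneling Theorem consists of Lemmas 1–3 and the proof of Theorem 2.

### 1.3 Notation

Bold letters denote vectors and matrices. The data points are $(x_i,y_i)$, $i=1,\dots,N$. For a function $\varphi(x,y)$, we write $\langle\varphi\rangle\in\mathbb R^N$ for the vector of the values $\varphi(x_i,y_i)$ with their mean subtracted. This vector depends linearly on $\varphi$, and it vanishes exactly when $\varphi$ is constant on the data. Our $Q$ is called $Q_5$ in [8].

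## 2 Problem Formulation

### 2.1 The Cost Function

Choose coordinates in which the admissible centers are the points $(\gamma,0)$. The problem is

$$
\underset{\gamma,a,b,c,g}{\text{minimize}}\ \sum_{i=1}^N f(x_i,y_i)^2
\quad\text{s. t.}\quad 4ac-b^2=1,\ a>0, \tag{1}
$$

where $f(x,y)=a(x-\gamma)^2+b(x-\gamma)y+cy^2+g$. Put $\boldsymbol\theta=[a\ \ b\ \ c]^T$. The unique optimal $g$ makes the mean residual zero, and the residual vector is then $\boldsymbol D(\gamma)\boldsymbol\theta$ with

$$
\boldsymbol D(\gamma)=\begin{bmatrix}\langle x^2\rangle-2\gamma\langle x\rangle & \ \langle xy\rangle-\gamma\langle y\rangle & \ \langle y^2\rangle\end{bmatrix}. \tag{2}
$$

Let

$$
\boldsymbol M(\gamma)=\boldsymbol D(\gamma)^T\boldsymbol D(\gamma),\qquad
\boldsymbol B=\begin{bmatrix}0&0&2\\0&-1&0\\2&0&0\end{bmatrix}.
$$

Then $\boldsymbol\theta^T\boldsymbol B\boldsymbol\theta=4ac-b^2$, and $\boldsymbol B$ has signature $(+,-,-)$ and determinant $4$. The reduced cost and the characteristic polynomial are

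$$
Q(\gamma)=\inf_{\boldsymbol\theta^T\boldsymbol B\boldsymbol\theta=1}\boldsymbol\theta^T\boldsymbol M(\gamma)\boldsymbol\theta\ \ge 0,
\qquad
r(\gamma,\lambda)=\det\bigl(\boldsymbol M(\gamma)-\lambda\boldsymbol B\bigr). \tag{3}
$$

The condition $a>0$ only selects one of $\pm\boldsymbol\theta$.

Our choice of coordinates loses no generality. Any parametrized line $\boldsymbol p+\gamma\boldsymbol q$ can be mapped to $(\gamma,0)$ by an area-preserving affine map. Such a map preserves $4ac-b^2$, so it replaces $\boldsymbol M$ by $\boldsymbol T^T\boldsymbol M\boldsymbol T$ with $\boldsymbol T^T\boldsymbol B\boldsymbol T=\boldsymbol B$. Since $\det\boldsymbol T=\pm1$, both $Q$ and $r$ are unchanged.

### 2.2 Conditions on the Data

Throughout the paper we make the same assumption as [8].

**Data Condition:** The data consist of $N\ge4$ distinct points that are not contained in one line or in two parallel lines.

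For every $\gamma$ it follows that

$$
\boldsymbol\theta\ne\boldsymbol 0,\quad \boldsymbol\theta^T\boldsymbol B\boldsymbol\theta=0
\quad\Longrightarrow\quad \boldsymbol\theta^T\boldsymbol M(\gamma)\boldsymbol\theta>0. \tag{4}
$$

Indeed, for such a $\boldsymbol\theta$ we have $f-g=\pm\ell^2$ with a non-constant affine function $\ell$. If $\langle\ell^2\rangle$ vanished, $\ell$ would take at most two values on the data.

### 2.3 Characterization of the Minimizers

The following lemma is the key step.

**Lemma 1** (Sign rule) *For every $\gamma$ the infimum in (3) is attained, and $Q(\gamma)$ is the largest root of $r(\gamma,\cdot)$. Moreover,*

$$
\operatorname{sign} r(\gamma,\lambda)=\operatorname{sign}\bigl(Q(\gamma)-\lambda\bigr)\qquad\text{for all }\lambda>0. \tag{5}
$$

*Proof* Fix $\gamma$. A minimizing sequence $\boldsymbol\theta_k$ is bounded. Otherwise $\boldsymbol\theta_k/\|\boldsymbol\theta_k\|$ would accumulate at a unit vector on which both quadratic forms vanish, contrary to (4). Hence there is a minimizer $\boldsymbol\theta$, and the Lagrange condition gives $\boldsymbol M\boldsymbol\theta=Q\boldsymbol B\boldsymbol\theta$.

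Complete $\boldsymbol\theta$ to a matrix $\boldsymbol P$ with first column $\boldsymbol\theta$ and $\boldsymbol P^T\boldsymbol B\boldsymbol P=\operatorname{diag}(1,-1,-1)$. The Lagrange condition yields $\boldsymbol P^T\boldsymbol M\boldsymbol P=\operatorname{diag}(Q,\boldsymbol W)$, where the $2\times2$ block $\boldsymbol W$ is positive semi-definite because $\boldsymbol M$ is. Since $(\det\boldsymbol P)^2=1/4$,

$$
r(\gamma,\lambda)=4\,\bigl(Q(\gamma)-\lambda\bigr)\det(\boldsymbol W+\lambda\boldsymbol I_2).
$$

The last factor is positive for $\lambda>0$. □

Lemma 1 also gives the reduction to one variable [8, Theorem 1]. The proof of the Tunneling Theorem does not use it.

**Theorem 1** *For each $\gamma$ there is exactly one minimizer $\boldsymbol\theta_{\rm opt}(\gamma)$ in (3) with $a>0$. The functions $\boldsymbol\theta_{\rm opt}$ and $Q$ are continuous. The local minimizers of (1) are exactly the local minimizers $\gamma$ of $Q$, completed by $\boldsymbol\theta_{\rm opt}(\gamma)$ and the optimal $g$.*

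*Proof* Two minimizers with $a>0$ would span a plane on which $\boldsymbol M\boldsymbol\theta=Q\boldsymbol B\boldsymbol\theta$. As $\boldsymbol B$ is positive definite on no plane, this plane would contain a non-zero vector with $\boldsymbol\theta^T\boldsymbol B\boldsymbol\theta=0$, contrary to (4).

If $\gamma_k\to\gamma$, then $Q(\gamma_k)\le\boldsymbol\theta_{\rm opt}(\gamma)^T\boldsymbol M(\gamma_k)\boldsymbol\theta_{\rm opt}(\gamma)\to Q(\gamma)$. As in Lemma 1, the sequence $\boldsymbol\theta_{\rm opt}(\gamma_k)$ is bounded. Every accumulation point is a minimizer at $\gamma$, so uniqueness gives continuity.

At a local minimizer of (1), $g$ is optimal and $\boldsymbol M\boldsymbol\theta=\lambda\boldsymbol B\boldsymbol\theta$ with $\lambda=\boldsymbol\theta^T\boldsymbol M\boldsymbol\theta\ge Q(\gamma)$. Lemma 1 forces $\lambda=Q(\gamma)$, so $\boldsymbol\theta=\boldsymbol\theta_{\rm opt}(\gamma)$. By continuity, $\gamma$ is a local minimizer of $Q$. The converse holds because the cost in (1) is at least $Q(\gamma)$. □

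### 2.4 From Local to Global Minimum

#### 2.4.1 The Tunneling Theorem

We now fix $\lambda$ and regard $r$ as a polynomial in $\gamma$.

**Lemma 2** *The polynomial $r(\cdot,\lambda)$ has degree at most four. Its coefficient of $\gamma^4$ is the Gram determinant $\kappa\ge0$ of the vectors $2\langle x\rangle,\langle y\rangle,\langle y^2\rangle$.*

*Proof* Let $\boldsymbol S=\operatorname{diag}(-1/\gamma,-1/\gamma,1)$. As $\gamma\to\infty$, we have $\boldsymbol D\boldsymbol S\to[\,2\langle x\rangle\ \ \langle y\rangle\ \ \langle y^2\rangle\,]$ and $\boldsymbol S\boldsymbol B\boldsymbol S\to\boldsymbol 0$. Hence $r(\gamma,\lambda)/\gamma^4=\det\bigl(\boldsymbol S(\boldsymbol M-\lambda\boldsymbol B)\boldsymbol S\bigr)\to\kappa$. □

The next lemma needs an argument only when $\kappa=0$, a case that is overlooked in [8].

**Lemma 3** *For $\lambda\ge0$, the polynomial $r(\cdot,\lambda)$ is not identically zero.*

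*Proof* We may assume $\kappa=0$. Then a non-trivial combination of $x,y,y^2$ is constant on the data. By the data condition it involves both $x$ and $y^2$, so the data lie on a parabola $x=\delta y^2+\beta y+\varepsilon$ with $\delta\neq0$. Apply the area-preserving map $(x,y)\mapsto(t(x-\beta y-\varepsilon),\,y/t)$ with $t^3\delta=1$. It only replaces $\gamma$ by $t(\gamma-\varepsilon)$, and it gives $x_i=y_i^2$. The $y_i$ are distinct and $N\ge 4$, so $\langle y\rangle,\langle y^2\rangle,\langle y^3\rangle$ are linearly independent.

After the substitution $c=c'+2\gamma a$, which has determinant one, $r$ is the determinant of the quadratic form

$$
\bigl\|a\langle y^4\rangle+b\langle y^3-\gamma y\rangle+c'\langle y^2\rangle\bigr\|^2-\lambda\,(8\gamma a^2+4ac'-b^2).
$$

Its coefficient of $\gamma^3$ is $-8\lambda$ times the Gram determinant of $\langle y\rangle,\langle y^2\rangle$. This settles $\lambda>0$.

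For $\lambda=0$, note that $\langle y^4\rangle=\langle x^2\rangle$ and $\langle y^2\rangle=\langle x\rangle$ span a plane, because $x$ takes at least three values. If $r(\cdot,0)$ vanished identically, this plane would contain $\langle y^3-\gamma y\rangle$ for every $\gamma$. It would then contain the three independent vectors above, which is impossible. □

The following is [8, Theorem 2] with a stronger part (b). The original asserts that the interval contains some point of lower cost.

**Theorem 2** (Tunneling Theorem) *Assume the data condition. Let $\gamma_{\rm loc}$ be a local minimizer of $Q$, and put $\lambda_{\rm loc}=Q(\gamma_{\rm loc})$ and $\rho(\gamma)=r(\gamma,\lambda_{\rm loc})$.*

*(a) If $\rho$ has no real root other than $\gamma_{\rm loc}$, then $\gamma_{\rm loc}$ is a global minimizer.*

*(b) If $\rho$ has two real roots $\gamma_3<\gamma_4$ other than $\gamma_{\rm loc}$, then $Q(\gamma)<\lambda_{\rm loc}$ holds exactly for $\gamma_3<\gamma<\gamma_4$.*

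*(c) If $\rho$ has a double root $\gamma_3=\gamma_4$ other than $\gamma_{\rm loc}$, then $\gamma_{\rm loc}$ is a global minimizer. If also $Q(\gamma_3)=\lambda_{\rm loc}$, which is automatic for $\lambda_{\rm loc}>0$, then the global minimizers are exactly $\gamma_{\rm loc}$ and $\gamma_3$. In particular, they are isolated.*

*Proof* For every $\gamma$,

$$
Q(\gamma)<\lambda_{\rm loc}\iff\rho(\gamma)<0. \tag{6}
$$

For $\lambda_{\rm loc}>0$ this follows from (5). For $\lambda_{\rm loc}=0$ both sides are false, since $\rho=\det\boldsymbol M\ge0$.

By Lemma 1 and (6), $\rho$ vanishes at $\gamma_{\rm loc}$ and is non-negative nearby. As $\rho\not\equiv0$ by Lemma 3, the root $\gamma_{\rm loc}$ has even multiplicity. In case (a), $\rho$ therefore never changes sign. Thus $\rho\ge0$, and (6) proves the claim.

In cases (b) and (c) we know four roots, counted with multiplicity. Lemma 2 gives

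$$
\rho(\gamma)=\kappa\,(\gamma-\gamma_{\rm loc})^2(\gamma-\gamma_3)(\gamma-\gamma_4),\qquad\kappa>0.
$$

In case (b), $\gamma_{\rm loc}$ lies outside $(\gamma_3,\gamma_4)$, because $\rho\ge0$ near $\gamma_{\rm loc}$. So $\rho$ is negative exactly on this interval, and (6) applies.

In case (c), $\rho\ge0$, so $\gamma_{\rm loc}$ is global. By Lemma 1, every global minimizer is a root of $\rho$, and for $\lambda_{\rm loc}>0$ every root has cost $\lambda_{\rm loc}$. □

#### 2.4.2 Number of Local Minima

Theorem 3 of [8] states that $Q$ has at most two local minimizers. Its proof shrinks the data until the minimizers merge and then appeals to the degree of $r(\cdot,0)$. In that limit the data collapse to one point and $r(\cdot,0)$ becomes the zero polynomial, so no contradiction arises. The statement itself is false.

**Theorem 3** *The points $(0,-10)$, $(0,15)$, $(14,0)$, $(1,-11)$ satisfy the data condition. For centers on the $x$-axis, their cost $Q$ has at least three local minimizers.*

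*Proof* The six chords have different directions, so the data condition holds. The polynomial

$$
F_\gamma(x,y)=75\gamma\,x(x-2\gamma)+14(7-\gamma)\bigl(5xy+\gamma(y+10)(y-15)\bigr)
$$

vanishes at the first three points. It has the form of $f$ with $a=75\gamma$, $b=70(7-\gamma)$ and $c=14\gamma(7-\gamma)$. Put

$$
\begin{aligned}
\Delta(\gamma)&=4ac-b^2=700(7-\gamma)(3\gamma-7)(2\gamma+7),\\
e(\gamma)&=F_\gamma(1,-11)=-514\gamma^2+3393\gamma-5390.
\end{aligned}
$$

Rescaling $F_\gamma$ shows that $Q\le e^2/\Delta$ wherever $\Delta>0$. Now $\Delta>0$ on $[5/2,4]$, and $e(5/2)=-120$, $e(3)=163$, $e(4)=-42$. Hence $Q$ has two positive zeros, which are global minimizers. Furthermore,

$$
Q(-7)\le\frac{54327^2}{1920800}<1600.
$$

At $\gamma=0$, the first three residuals of any feasible $f$ are $f_1=100c+g$, $f_2=225c+g$ and $f_3=196a+g$. The Cauchy–Schwarz inequality and $4ac\ge1$ give

$$
14\,(f_1^2+f_2^2+f_3^2)\ge(-3f_1+2f_2+f_3)^2=(150c+196a)^2\ge150\cdot196\cdot4ac\ge29400.
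$$

Thus $Q(0)\ge2100$.

Finally, the parabola with horizontal axis through the first three points is $75x=-7(y+10)(y-15)$. It misses the fourth point, so $\kappa>0$ by the first step in the proof of Lemma 3. Hence $r(\gamma_0,2100)>0$ for some $\gamma_0<-7$, and $Q(\gamma_0)>2100$ by (5). The continuous function $Q$ therefore attains its minimum over $[\gamma_0,0]$ at an interior point. This is a third local minimizer. □

## 3 Results and Discussion

Table 1 lists the steps of the two proofs of the Tunneling Theorem.

**Table 1** Comparison of the proofs

| Step | Proof in [8] | Present proof |
|---|---|---|
| $Q$ is the largest eigenvalue | inertia, and six sign patterns for singular $\boldsymbol M$ | one factorization |
| Degree at most four | zero pattern of a transformed determinant | the same observation, as a limit |
| Data with $\kappa=0$ | not treated | Lemma 3 |
| Multiple root at $\gamma_{\rm loc}$ | implicit differentiation, with a separate case for double eigenvalues | $\rho\ge0$ near $\gamma_{\rm loc}$ |
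| Coercivity of $Q$ | limit of eigenvectors | not needed |
| Location of lower values | three orderings of the roots, with nested subcases | sign of $(\gamma-\gamma_3)(\gamma-\gamma_4)$ |

The case $\kappa=0$ does occur under the data condition, for example for the points $(y^2,y)$ with $y=0,1,2,4$. For these data, the proof of Lemma 3 shows that $r(\cdot,\lambda)$ is a cubic with negative leading coefficient for every $\lambda>0$. By (5), $Q(\gamma)\to0$ as $\gamma\to+\infty$. So the assertions that the degree in $\gamma$ is exactly four and that $Q$ is coercive [8, Lemmas 4 and 6] can fail. Theorem 2 holds for such data as well.

The repeated tunneling of [8] survives the loss of the bound of two minimizers. By Lemmas 1 and 3, $Q$ takes each value only finitely often. Its local minimizers are therefore strict, and so there are only countably many. They also form a semialgebraic subset of $\mathbb R$, because $Q(\gamma)$ is the largest root of $r(\gamma,\cdot)$ and first-order conditions on semialgebraic data define semialgebraic sets. Such a subset is a finite union of points and intervals [1, Chap. 2]. Hence $Q$ has finitely many local minimizers.

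If $\kappa>0$, the three cases of Theorem 2 are exhaustive. In case (b), the interval contains a local minimizer, and every such minimizer has lower cost. With exact local searches, the procedure thus reaches a global minimizer after finitely many steps.

## 4 Conclusion

Under the original data condition, the Tunneling Theorem follows from the sign of a non-zero polynomial of degree at most four. The proof needs no derivatives of eigenvalues, no coercivity and no analysis of the graph of the cost. It also identifies the tunneling interval as the set of all better centers. The cost has at most two global minimizers, since each is a multiple root of the same polynomial, but it can have three local ones. We have not determined the largest possible number of local minimizers.
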